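\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,fullpage}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{lem}{Lemma}[section]

\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\ind}{\mathds{1}}

\title{Exact minimax risk in survival analysis with private failure indicators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a conditional cumulative hazard function when the failure indicators are $\alpha$-locally differentially private. Eg\'ea and Escobar-Bach obtained the minimax rate for smoothness $\beta\le1$. We determine the minimax risk up to a factor $1+o(1)$, for every smoothness, every privacy level with $n\alpha^2\to\infty$ and all interactive mechanisms. The answer depends on the regularity of the censoring. If the censoring hazard is smoother than the survival hazard, the known rate can be beaten, and the non-private rate survives polynomially small values of $\alpha$. Adaptation costs at most a logarithm when one knows which hazard is the smoother, and can cost a power of $n$ otherwise.
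\end{abstract}

\smallskip
\noindent{\bf Key Words:} survival analysis; local differential privacy; randomized response; exact minimax risk; adaptation.

\section{Introduction}
In a clinical database, the most sensitive entry of a record is often the one that says whether follow-up ended with a failure or with a censoring. This entry is also needed to identify the law of the survival time. Local differential privacy \cite{DJW18} lets each individual randomize it before release. If $Y_i$ is the observation time, $X_i\in\R^p$ the covariate and $\delta_i$ the failure indicator, the released variable is drawn from a kernel $Q$ such that
\begin{equation}\label{eq:ldp}
Q(A\,|\,Y_i=y,X_i=x,\delta_i=d)\le e^\alpha\,Q(A\,|\,Y_i=y,X_i=x,\delta_i=1-d)
\end{equation}
for all $A,y,x,d$. The pair $(Y_i,X_i)$ remains public, as in label privacy \cite{CH11}. To choose $\alpha$, one would like to know by what factor this constraint increases the estimation error.

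The model is due to Eg\'ea and Escobar-Bach \cite{EE23}. They estimate the cumulative hazard function at a fixed covariate value, under a quadratic loss integrated in time. Their Theorems 4.1 and 4.2 give the rate $(n\alpha^2)^{-2\beta/(2\beta+p)}$, up to constants, when $\alpha<1$ and all the model functions share a H\"older exponent $\beta\le1$ in the covariate. The same rate holds for regression with locally private labels \cite{ZMS25}. Later work on survival data concerns other privacy models. Hung and Yu \cite{HY25} give minimax rates, up to logarithms, for the Cox model under federated privacy. Xiong, Chen and Fan \cite{XCF26} perturb both the times and the indicators, and study a deconvolution estimator of the marginal survival function. To our knowledge, the rate of \cite{EE23} is still the best result for private failure indicators.

In this paper, we keep the loss of \cite{EE23} and allow arbitrary smoothness indices, $\beta>0$ for the survival hazard and $\gamma>0$ for the censoring hazard. We show that the minimax rate is
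\begin{equation}\label{eq:rate}
n^{-\frac{2\beta}{2\beta+p}}+\big(n\min(\alpha^2,1)\big)^{-\frac{2(\beta\vee\gamma)}{2(\beta\vee\gamma)+p}}.
\end{equation}
The cost of privacy is thus set by the smoother of the two hazards, because their sum can be learnt from public data. Our main result, Corollary \ref{cor:main}, goes further and gives an exact asymptotic equivalent of the minimax risk, including at the transition between the two terms of \eqref{eq:rate}. For example, when $\gamma=\beta$ and no minimal amount of censoring is assumed, privacy multiplies the minimax risk asymptotically by exactly
\[
\left(1+\frac{e^\alpha}{(e^\alpha-1)^2}\right)^{\frac{2\beta}{2\beta+p}},
\]
whereas the factor is $1$ as soon as $\gamma>\beta$. We also show what can be done when $\beta$ and $\gamma$ are unknown.

Several ingredients are borrowed. The optimality of randomized response \cite{War65} for one private bit per individual is due to Kairouz, Oh and Viswanath \cite{KOV14}. Local polynomial versions of the Nelson--Aalen estimator go back to Li and Doss \cite{LD95}. Two-term rates resembling \eqref{eq:rate} occur in transfer learning with a smooth offset; see \cite{LR24}. The rescaling to a fixed Gaussian problem follows \cite{DL92}, and the use of a pilot estimator and of cell averages to imitate a white noise comes from the theory of asymptotic equivalence \cite{BL96,Nus96}.

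\section{Model}

\subsection{Notations and estimators}
Let $T$ and $C$ be the survival and censoring times. Given $X=x$, they are independent, with hazard rates $\lambda_T(\cdot|x)$, $\lambda_C(\cdot|x)$ and cumulative hazards $\Lambda_T(\cdot|x)$, $\Lambda_C(\cdot|x)$. The data are $n$ independent copies of $(Y,\delta,X)$, where $Y=T\wedge C$ and $\delta=\ind_{\{T\le C\}}$. We write $f$ for the density of $X$, and $g(\cdot|x)$ and $\overline H(\cdot|x)=e^{-\Lambda_T(\cdot|x)-\Lambda_C(\cdot|x)}$ for the conditional density and survival function of $Y$. After a translation, the covariate value of interest is $0$. We fix $0<t_0<t_1$ and put
\[
\|F\|^2_{[t_0,t_1]}=\int_{t_0}^{t_1}F(t)^2dt,\qquad \|F\|_\infty=\sup_{0\le t\le t_1}|F(t)|.
\]
The privacy level $\alpha\in(0,\infty]$ enters through
\[
\kappa=\frac{e^\alpha}{(e^\alpha-1)^2},\qquad n_\alpha=\frac n{1+\kappa}\asymp n\min(\alpha^2,1).
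\]
The value $\alpha=\infty$, for which $\kappa=0$, stands for the non-private model. The mechanism of Section \ref{sec:ldp} provides variables $Z_i$ with
\begin{equation}\label{eq:Z}
\E[Z_i|Y_i,\delta_i,X_i]=\delta_i,\qquad Z_i^2=Z_i+\kappa .
\end{equation}
The estimators use the constants $\beta,\gamma,\rho,f_0,f_1,s_0,r_0$ of assumption $(\mathcal H)$ below. Among them, $\rho\in[0,1)$ is a lower bound on the censoring probability, and $\rho=0$ is allowed. Let $\omega=0$ if $\gamma\le\beta$ and $\omega=\kappa/(\kappa+\rho)$ if $\gamma>\beta$, with $0/0=0$ throughout. We introduce two marks, each with a target, a smoothness and a variance factor:
\[
\begin{array}{llll}
\zeta_{1,i}=Z_i+\omega(1-Z_i),&\Lambda_1=\Lambda_T+\omega\Lambda_C,&\sigma_1=\beta,&v_1=1-\rho+\omega^2\rho+(1-\omega)^2\kappa,\\[2pt]
\zeta_{2,i}=1-Z_i,&\Lambda_2=\Lambda_C,&\sigma_2=\gamma,&v_2=1+\kappa .
\end{array}
\]
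Then $\Lambda_T=\Lambda_1-\omega\Lambda_2$, $1-\rho\le v_1\le v_2$, and
\begin{equation}\label{eq:v1}
v_1=1-\rho+\kappa\quad\text{if }\gamma\le\beta,\qquad v_1=1-\rho+\frac{\kappa\rho}{\kappa+\rho}\le1\quad\text{if }\gamma>\beta.
\end{equation}

We estimate $\Lambda_j$ by a local polynomial fit among the individuals at risk. Let $\Psi(u)$ be the vector of monomials in $u\in\R^p$ of degree at most $\ell$, where $\ell=\lceil\sigma_j\rceil-1$ unless stated otherwise. For a bandwidth $h$, set $N_i(t)=\ind_{\{Y_i\le t\}}$, $R_i(t)=\ind_{\{Y_i\ge t\}}$ and
\[
\Psi_i=\Psi(X_i/h)\ind_{\{\|X_i\|\le h\}},\qquad B(t)=\frac1{nh^p}\sum_{i=1}^nR_i(t)\Psi_i\Psi_i^\top .
\]
Let $2b_0$ be the least eigenvalue of $f_0s_0\int_{\|u\|\le1}\Psi\Psi^\top du$. We put $B^+(t)=B(t)^{-1}$ if $B(t)\succeq b_0I$ and the ball $\{\|x\|\le h\}$ contains at most $2nf_1\mathrm{vol}\{\|x\|\le h\}$ of the $X_i$. Otherwise $B^+(t)=0$. Define
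\[
\widehat a_{j,h}(t)=\frac1{nh^p}\sum_{i=1}^n\int_0^tB^+(s)\Psi_i\,\zeta_{j,i}\,dN_i(s),\qquad \widehat\Pi_{j,h}(t,x)=\widehat a_{j,h}(t)^\top\Psi(x/h).
\]
Finally, let
\begin{equation}\label{eq:wn}
V=\frac{1-s_0}{s_0},\qquad h_j=\left(\frac{v_jV}{nf_0}\right)^{\frac1{2\sigma_j+p}},\qquad w_n=\big(h_1^\beta,\ \omega h_2^\gamma\big)\in\R^2,
\end{equation}
and
\[
\widehat\Lambda_n(t)=\widehat\Pi_{1,h_1\wedge r_0}(t,0)-\omega\,\widehat\Pi_{2,h_2\wedge r_0}(t,0).
\]
The squared Euclidean norm $|w_n|^2$ has the order \eqref{eq:rate}. For $\gamma\le\beta$, this follows from \eqref{eq:v1}. For $\gamma>\beta$, note also that $\omega\ge1/2$ if $\kappa\ge1$, while the first term of \eqref{eq:rate} dominates if $\kappa\le1$.

\subsection{Assumptions}
We require smoothness at the origin only, in the manner of Sacks and Ylvisaker \cite{SY78}. A measurable function $\theta$ belongs to $\Theta_\sigma(L)$ if there is a polynomial $\Pi$ of degree strictly less than $\sigma$, called its Taylor polynomial, such that $|\theta(x)-\Pi(x)|\le L\|x\|^\sigma$ on the domain of $\theta$.

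Fix $\beta,\gamma,L,c>0$, $0<\eta<\min(1,\beta,\gamma)$, $s_0\in(0,1)$, $\rho\in[0,1)$, a ball $\mathcal B=\{\|x\|\le r_0\}$ with $0<r_0\le1$, and $0<f_0\le f_1$ with $f_0\mathrm{vol}(\mathcal B)\le1$.
\begin{itemize}
\item $(\mathcal H)$: for all $x\in\mathcal B$ and $t\le t_1$,
\begin{align*}
(\mathcal H.1)&\quad f_0\le f(x)\le f_1\ \text{ and }\ \overline H(t_1|x)\ge s_0,\\
(\mathcal H.2)&\quad \textstyle\int_0^{t_1}|g(s|x)-g(s|0)|\,ds\le c\|x\|^\eta,\\
(\mathcal H.3)&\quad \lambda_C(t|x)\ge\rho\,(\lambda_T(t|x)+\lambda_C(t|x)),\\
(\mathcal H.4)&\quad \Lambda_T(t|\cdot)\in\Theta_\beta(L)\ \text{ and }\ \Lambda_C(t|\cdot)\in\Theta_\gamma(L),\ \text{ as functions on }\mathcal B.
\end{align*}
The set of laws of $(T,C,X)$ that satisfy $(\mathcal H)$ is denoted by $\mathcal P_{\beta,\gamma}$.
\end{itemize}
The assumptions of \cite{EE23} imply $(\mathcal H)$ with $\gamma=\beta$ and $\rho=0$, once $f(0)$ and $\overline H(t_1|0)$ are bounded from below. Indeed, they make $f$, $g$, $\overline H$ and $H^u(t|x)=\P(Y\le t,\delta=1|X=x)$ uniformly $\beta$-H\"older in $x$. This gives $(\mathcal H.1)$ and $(\mathcal H.2)$ on a small ball. As $\Lambda_T=\int dH^u/\overline H$, an integration by parts gives
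\[
\|\Lambda_T(\cdot|x)-\Lambda_T(\cdot|0)\|_\infty\le 2s_0^{-1}\|H^u(\cdot|x)-H^u(\cdot|0)\|_\infty+s_0^{-2}\|\overline H(\cdot|x)-\overline H(\cdot|0)\|_\infty,
\]
and $(\mathcal H.4)$ follows because $\Lambda_C=-\log\overline H-\Lambda_T$. We need neither continuity of $f$ nor pointwise bounds on $g$.

\section{Local differential privacy}\label{sec:ldp}
We allow the individuals to speak in any order and several times. A message may depend on the sender's indicator, on the previous messages and on all the public data $O=(Y_i,X_i)_{i\le n}$. The likelihood of a transcript is then a product with one factor per individual, which leads to the following definition.

\begin{definition}
For $\alpha<\infty$, the set $\mathcal Q_\alpha$ consists of the Markov kernels of the form
\[
Q(dz\,|\,O=o,\delta_1=d_1,\dots,\delta_n=d_n)=\prod_{i=1}^nq_i(z,o,d_i)\,\nu(dz|o),
\]
where $\nu$ is a $\sigma$-finite kernel and $0\le q_i(z,o,d)\le e^\alpha q_i(z,o,1-d)<\infty$. The set $\mathcal Q_\infty$ contains all Markov kernels. Estimators are functions of $O$ and of the transcript $z$.
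\end{definition}

\noindent Products of kernels satisfying \eqref{eq:ldp}, such as the Laplace mechanism of \cite{EE23}, belong to $\mathcal Q_\alpha$. We use randomized response. With $q=1/(1+e^\alpha)$, individual $i$ releases $\widetilde\delta_i=1-\delta_i$ with probability $q$, and $\widetilde\delta_i=\delta_i$ otherwise. Since $\kappa=q(1-q)/(1-2q)^2$, the variables
\[
Z_i=\frac{\widetilde\delta_i-q}{1-2q}
\]
satisfy \eqref{eq:Z}. The next lemma is essentially the result of \cite{KOV14}. We include its short proof.

\begin{lem}\label{lem:rr}
For every $Q\in\mathcal Q_\alpha$, the transcript of $Q$ can be simulated from $(Y_i,\widetilde\delta_i,X_i)_{i\le n}$ by a Markov kernel that does not depend on the law of the data.
\end{lem}

\section{Risk optimization}
We study the minimax risk
\[
\M_n(\alpha)=\inf_{Q\in\mathcal Q_\alpha}\ \inf_{\widetilde\Lambda}\ \sup_{P\in\mathcal P_{\beta,\gamma}}\E_{P,Q}\big\|\widetilde\Lambda-\Lambda_T(\cdot|0)\big\|^2_{[t_0,t_1]}.
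\]
It will be expressed through a fixed Gaussian problem, which involves neither censoring nor privacy. Let $W_1,W_2$ be independent standard white noises on $\R^p$, and observe $U=(U_1,U_2)$ with
\begin{equation}\label{eq:gauss}
U_j(du)=\theta_j(u)\,du+W_j(du),\qquad \theta=(\theta_1,\theta_2)\in\Theta:=\Theta_\beta(L)\times\Theta_\gamma(L).
\end{equation}
For $w\in\R^2$, put $w[\theta]=w_1\theta_1(0)-w_2\theta_2(0)$ and
\[
\G(w)=\inf_\varphi\ \sup_{\theta\in\Theta}\E_\theta\big(\varphi(U)-w[\theta]\big)^2.
\]
By Lemma \ref{lem:gauss}, $\sqrt\G$ is a norm on $\R^2$. It depends only on $(\beta,\gamma,L,p)$. In the asymptotic statements, $\alpha=\alpha_n\in(0,\infty]$ is any sequence such that $n\alpha_n^2\to\infty$.

\bigskip
\textbf{Minimax risk}: we begin with the lower bound.

\begin{theorem}\label{th:lower}
For all $\beta,\gamma>0$, with $w_n$ defined in \eqref{eq:wn},
\[
\M_n(\alpha_n)\ge(1-o(1))\,(t_1-t_0)\,\G(w_n).
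\]
\end{theorem}

\bigskip
\textbf{Estimator's risk}: the explicit estimator $\widehat\Lambda_n$ attains this order, even for the uniform loss. A correction of it attains the constant.

\begin{theorem}\label{th:upper}
Let $\beta,\gamma>0$ and use randomized response.
\begin{enumerate}
\item[(i)] There is a constant $D$ such that, for all $n$ and $\alpha$ with $n_\alpha\ge1$,
\[
\sup_{P\in\mathcal P_{\beta,\gamma}}\E_P\big\|\widehat\Lambda_n-\Lambda_T(\cdot|0)\big\|_\infty^2\le D\,|w_n|^2.
\]
\item[(ii)] We have
\[
\inf_{\widetilde\Lambda}\ \sup_{P\in\mathcal P_{\beta,\gamma}}\ \sup_{t\le t_1}\ \E_P\big(\widetilde\Lambda(t)-\Lambda_T(t|0)\big)^2\le(1+o(1))\,\G(w_n).
\]
\end{enumerate}
\end{theorem}

\noindent Together, the two theorems give our main result.

\begin{cor}\label{cor:main}
For all $\beta,\gamma>0$ and every sequence with $n\alpha_n^2\to\infty$,
\[
\M_n(\alpha_n)=(1+o(1))\,(t_1-t_0)\,\G(w_n).
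\]
In particular, $\M_n(\alpha_n)$ has the order \eqref{eq:rate}. Moreover, with $a=2\beta/(2\beta+p)$:
\begin{enumerate}
\item[(i)] if $\gamma\le\beta$, then
\[
\frac{\M_n(\alpha_n)}{\M_n(\infty)}\sim\left(1+\frac{\kappa}{1-\rho}\right)^{a};
\]
\item[(ii)] if $\gamma>\beta$ and $\alpha_n^2\,n^{\frac{p(\gamma-\beta)}{\gamma(2\beta+p)}}\to\infty$, then
\[
\frac{\M_n(\alpha_n)}{\M_n(\infty)}\sim\left(1+\frac{\kappa\rho}{(1-\rho)(\kappa+\rho)}\right)^{a}\le(1-\rho)^{-a};
\]
\item[(iii)] if $\gamma>\beta$ and $\alpha_n^2\,n^{\frac{p(\gamma-\beta)}{\gamma(2\beta+p)}}\to0$, then
\[
\M_n(\alpha_n)\sim(t_1-t_0)\,\G(0,1)\left(\frac{V}{f_0\,n\alpha_n^2}\right)^{\frac{2\gamma}{2\gamma+p}}.
\]
\end{enumerate}
\end{cor}

\noindent The three cases follow from \eqref{eq:v1} and from the homogeneity and continuity of $\G$. Indeed, $w_n/|w_n|$ tends to $(1,0)$ in (i), in (ii) and for $\alpha=\infty$, and it tends to $(0,1)$ in (iii).

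Case (i) contains the regime of \cite{EE23}. It says that $n$ private records are worth exactly $n(1-\rho)/(1-\rho+\kappa)$ non-private ones. In case (ii) with $\rho=0$, privacy has no first-order cost. As an illustration, take $p=\beta=1$, $\alpha=n^{-1/8}$ and a censoring time independent of $X$, so that $\gamma$ can be chosen arbitrarily large. The bound of \cite{EE23} is then $n^{-1/2}$, and $\widehat\Lambda_n$ attains $n^{-2/3}$.

The ratios in (i) and (ii) are explicit, but we have no closed form for $\G$. The number $\G(1,0)$ is the classical minimax risk for estimating a signal at a point in white noise, which is within a factor $5/4$ of the minimax affine risk \cite{DL91}. As with any exact constant, the value refers to the stated class. The hardest laws in $\mathcal P_{\beta,\gamma}$ have censoring probability close to $\rho$, and $\overline H(t_0|0)$ close to $s_0$.

\bigskip
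\textbf{Adaptation}: the estimators above use $\beta$ and $\gamma$. Up to logarithms, only the order of these two numbers is needed, and that information cannot be dispensed with.

\begin{theorem}\label{th:adapt}
\begin{enumerate}
\item[(i)] Fix an integer $\ell\ge0$. There is an estimator, depending on $(\beta,\gamma)$ only through $\ind_{\{\gamma>\beta\}}$, such that under randomized response, for all $\beta,\gamma\le\ell+1$ and $n_\alpha\ge3$,
\[
\sup_{P\in\mathcal P_{\beta,\gamma}}\E_P\big\|\widetilde\Lambda-\Lambda_T(\cdot|0)\big\|_\infty^2\le D\left[\Big(\frac{\log n}{n}\Big)^{\frac{2\beta}{2\beta+p}}+\Big(\frac{\log n_\alpha}{n_\alpha}\Big)^{\frac{2(\beta\vee\gamma)}{2(\beta\vee\gamma)+p}}\right].
\]
\item[(ii)] Let $\beta<\gamma$. There is $D'>0$ such that, for $n_\alpha$ large enough,
\[
\inf_{Q\in\mathcal Q_\alpha}\ \inf_{\widetilde\Lambda}\ \sup_{P\in\mathcal P_{\beta,\gamma}\cup\mathcal P_{\gamma,\beta}}\E_{P,Q}\big\|\widetilde\Lambda-\Lambda_T(\cdot|0)\big\|^2_{[t_0,t_1]}\ge D'\,n_\alpha^{-\frac{2\beta}{2\beta+p}}.
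\]
\end{enumerate}
\end{theorem}

\noindent If $\alpha=n^{-b}$ with $0<b<1/2$, the bound in (ii) exceeds the minimax risk over each of the two classes by a power of $n$. We do not claim that the logarithms in (i) are optimal.

\section{Proof}
The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that do not depend on $n$, $\alpha$, $P$ or $t$. For a polynomial $\psi$, we write $|\psi|$ for the Euclidean norm of its coefficients.

\medskip\noindent
\textbf{Proof of Lemma \ref{lem:rr}}: there is nothing to prove if $\alpha=\infty$. Otherwise, omit $(z,o)$ from the notation and set
\[
\widetilde q_i(b)=\frac{(1-q)\,q_i(b)-q\,q_i(1-b)}{1-2q},\qquad b\in\{0,1\}.
\]
Then $\widetilde q_i\ge0$, because $(1-q)/q=e^\alpha$, and $q_i(d)=(1-q)\widetilde q_i(d)+q\,\widetilde q_i(1-d)$. For $b\in\{0,1\}^n$, let $\widetilde Q(dz|o,b)=\prod_i\widetilde q_i(b_i)\,\nu(dz|o)$. If $A$ is the transition matrix of randomized response on $\{0,1\}^n$, we obtain $Q(\cdot|o,d)=\sum_bA(d,b)\widetilde Q(\cdot|o,b)$. The vector $m$ of total masses of the measures $\widetilde Q(\cdot|o,b)$ thus solves $Am=\mathbf 1$. As $A$ is invertible and $A\mathbf 1=\mathbf 1$, we have $m=\mathbf 1$, and $\widetilde Q$ is the required kernel.\hfill\qed

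\subsection{Technical lemmas}
We first record three elementary facts.

\smallskip\noindent\emph{Martingales.} Consider the filtration generated by all the covariates and by the processes $\ind_{\{Y_i\le t,\widetilde\delta_i=b\}}$. For $b=1$ and $b=0$, these have intensities $R_i((1-q)\lambda_T+q\lambda_C)$ and $R_i(q\lambda_T+(1-q)\lambda_C)$. Hence
\[
M_{j,i}(t)=\zeta_{j,i}N_i(t)-\int_0^tR_i(s)\,\Lambda_j(ds|X_i)
\]
is a martingale. By \eqref{eq:Z}, $-\sqrt\kappa\le Z_i\le1+\sqrt\kappa$, and $Z_i$ has variance $\kappa$ given $(Y_i,\delta_i,X_i)$. With $(\mathcal H.3)$, this gives $\E[\zeta_{j,i}^2|Y_i,X_i]\le v_j$ when $X_i\in\mathcal B$ and $Y_i\le t_1$. Therefore, on $[0,t_1]$ and for $X_i\in\mathcal B$,
\begin{equation}\label{eq:mart}
|\zeta_{j,i}|\lesssim\sqrt{v_j},\qquad d\langle M_{j,i}\rangle(s)\le v_jR_i(s)(\lambda_T+\lambda_C)(s|X_i)\,ds .
\end{equation}

\smallskip\noindent\emph{Taylor expansions.} The cumulative hazards are at most $\log(1/s_0)$ on $[0,t_1]\times\mathcal B$. Their Taylor polynomials are thus bounded on $\mathcal B$ and have bounded coefficients. These coefficients are continuous in $t$, as uniform limits of least squares fits on shrinking balls. Let $\Pi_2(t,\cdot)$ be the Taylor polynomial of $\Lambda_C(t|\cdot)$. Let $\Pi_1(t,\cdot)$ be that of $\Lambda_T(t|\cdot)$, plus the terms of $\omega\Pi_2(t,\cdot)$ of degree less than $\beta$. Let $J_1(t,\cdot)$ collect the terms of $\omega\Pi_2(t,\cdot)$ of degree exactly $\beta$, and let $J_2=0$. Note that $J_1=0$ unless $\beta$ is an integer smaller than $\gamma$. Since $\omega=0$ when $\gamma\le\beta$, we have, uniformly in $t\le t_1$, $P$ and $\alpha$,
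\begin{align}
|\Lambda_j(t|x)-\Pi_j(t,x)|&\lesssim\|x\|^{\sigma_j}&&\text{on }\mathcal B,\label{eq:taylor1}\\
|\Lambda_j(t|x)-\Pi_j(t,x)-J_j(t,x)|&\le(L+o(1))\|x\|^{\sigma_j}&&\text{as }x\to0.\label{eq:taylor2}
\end{align}
Also $\Pi_j(0,\cdot)=0$.

\smallskip\noindent\emph{Integration by parts.} Let $\phi$ be left-continuous, with total variation $\mathrm{TV}(\phi)$ on $[0,t_1]$, and let $F$ be right-continuous, of bounded variation, with $F(0)=0$. Then
\begin{equation}\label{eq:ibp}
\Big|\int_0^t\phi\,dF\Big|\le\big(\|\phi\|_\infty+\mathrm{TV}(\phi)\big)\|F\|_\infty .
\end{equation}
If $\phi$ is a step function, the integral is a finite sum of increments of $F$, and \eqref{eq:ibp} holds without bounded variation of $F$.

\begin{lem}\label{lem:lp}
Let $j\in\{1,2\}$, $\ell\ge\lceil\sigma_j\rceil-1$ and $0<h\le r_0$. Define $a(t)$ by $\Pi_j(t,x)=a(t)^\top\Psi(x/h)$, and let $\Delta_{j,h}=\sup_{t\le t_1}|\widehat a_{j,h}(t)-a(t)|$. Under $(\mathcal H)$, we have $\mathrm{TV}(\widehat a_{j,h})\le D\sqrt{v_j}$ and
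\[
\P\left(\Delta_{j,h}>D\Big(h^{\sigma_j}+\sqrt{\frac{v_jy}{nh^p}}\Big)\right)\le De^{-y}\qquad\text{for all }y>0.
\]
The constant $D$ does not depend on $n,\alpha,h,P$, and depends on $(\beta,\gamma,\ell)$ only through an upper bound on them.
\end{lem}

\begin{proof}
We drop $j$ and $h$ from the indices and write $m=nh^p$. By the definition of $B^+$, the function $\widehat a$ has $O(m)$ jumps, each of size $O(\sqrt v/m)$. This proves the first claim. As $a$ is bounded, it also gives $\Delta\lesssim\sqrt v$. For any fixed $c_1>0$, the second claim is therefore trivial when $y>c_1m$ and $D$ is large.

Let $E=\{B^+(t_1)\neq0\}$. By $(\mathcal H.1)$, $\E B(t_1)\succeq2b_0I$. The entries of $B(t_1)$, and $m^{-1}\sum_i\ind_{\{\|X_i\|\le h\}}$, are sums of independent terms bounded by $1/m$, with total variance $O(1/m)$. Bernstein's inequality gives $\P(E^c)\lesssim e^{-c_1m}$ for some $c_1\in(0,1]$. We now assume $y\le c_1m$.

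Since $B$ is non-increasing in the order of symmetric matrices, $B^+=B^{-1}$ on $[0,t_1]$ when $E$ holds. Put $r_i(t)=\Lambda(t|X_i)-\Pi(t,X_i)$. On $E$, the polynomial part is reproduced exactly, so that
\[
\widehat a(t)-a(t)=\frac1m\sum_i\int_0^tB^{-1}R_i\Psi_i\,dr_i+\frac1m\sum_i\int_0^tB^+\Psi_i\,dM_i .
\]
The step function $B^{-1}$ is non-decreasing, so its total variation in operator norm is at most $\mathrm{tr}\,B(t_1)^{-1}\lesssim1$. The first sum has $O(m)$ non-zero terms. By \eqref{eq:taylor1} and \eqref{eq:ibp}, its contribution is $O(h^\sigma)$.

The second sum is a martingale, since $B^+$ is predictable. The $M_i$ have no common jumps. By \eqref{eq:mart}, each coordinate has jumps bounded by $k_1\asymp\sqrt v/m$ and predictable variation bounded by $k_2\asymp v/m$. The supremum of the absolute value of such a martingale exceeds $z$ with probability at most $2\exp(-z^2/(2k_2+2k_1z))$; see \cite[Lemma 2.1]{vdG95}. We take $z$ to be a large multiple of $\sqrt{vy/m}$ and use $y\le m$.
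\end{proof}

For $K\ge1$, we choose a radius $\overline r=\overline r(K)\ge1$ such that, for $j=1,2$,
\begin{equation}\label{eq:outer}
|\psi(u)|\le L\|u\|^{\sigma_j}\quad\text{whenever }\|u\|>\overline r,\ \deg\psi<\sigma_j\text{ and }|\psi|\le K.
\end{equation}

\begin{lem}\label{lem:gauss}
The function $\sqrt\G$ is a norm. Moreover, $\G(w)$ is the supremum of the Bayes risks for estimating $w[\theta]$ in \eqref{eq:gauss}, over the priors carried by finitely many bounded and compactly supported elements of $\Theta$.
\end{lem}

\begin{proof}
The least squares polynomial fit to $U_j$ on the unit ball estimates the Taylor coefficients of $\theta_j$ with a bounded bias and a fixed Gaussian error. Hence $\G$ is finite. Homogeneity is clear, and the triangle inequality follows by adding estimators. The drifts $\theta_j=0$ and $\theta_j=L\ind_{\{\|u\|\le1\}}$ belong to $\Theta_{\sigma_j}(L)$ and give equivalent laws, so $\G(w)>0$ for $w\ne0$.

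Let $|w|=1$ and let $G\le\G(w)$ be the supremum of the Bayes risks. Let $\Theta_K$ be the set of $\theta\in\Theta$ that vanish for $\|u\|>\overline r$ and whose two Taylor polynomials have norm at most $K$. Its elements are bounded, satisfy $|w[\theta]|\le2K$, and give laws equivalent to the law $\P_0$ of pure noise. The estimators with values in $[-2K,2K]$ form a weakly compact convex subset of $L^2(\P_0)$. On this set, the risk at each $\theta\in\Theta_K$ is convex and norm-continuous, hence weakly lower semicontinuous. By the minimax theorem \cite[Theorem 2]{Fan53}, the minimum over a compact convex set and the supremum over a convex set can be exchanged for a function that is convex and lower semicontinuous in the first variable and affine in the second. Applied to finitely supported priors, it gives an estimator $\varphi$ with $|\varphi|\le2K$ and risk at most $G$ on $\Theta_K$.

Now let $\theta\in\Theta$ and $\epsilon\in(0,1)$. With an independent copy $W'$ of $(W_1,W_2)$, set
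\[
U'=U\cos\epsilon+W'\sin\epsilon,\qquad U''=U\sin\epsilon-W'\cos\epsilon.
\]
These are independent observations of the form \eqref{eq:gauss}, with drifts $\theta\cos\epsilon$ and $\theta\sin\epsilon$. Least squares on $U''$ gives an estimator $\widehat\Pi$ of the pair of Taylor polynomials of $\theta\cos\epsilon$. The larger $\Xi$ of its two error norms satisfies $\E\Xi^4\le D_\epsilon$, uniformly in $\theta$. Subtract $\widehat\Pi\,du$ from $U'$ and replace the result by independent pure noise on $\{\|u\|>\overline r\}$. Given $U''$, the resulting observation $U^\circ$ has drift $(\theta\cos\epsilon-\widehat\Pi)\ind_{\{\|u\|\le\overline r\}}$. By \eqref{eq:outer}, this drift lies in $\Theta_K$ when $\Xi\le K$. So the estimator $w[\widehat\Pi]+\varphi(U^\circ)$ of $w[\theta]\cos\epsilon$ has risk at most $G+16\,\E[\Xi^2\ind_{\{\Xi>K\}}]$. The auxiliary randomness can be averaged out by Jensen's inequality. Hence $\G(w)\cos^2\epsilon\le G+16D_\epsilon/K^2$. We let $K\to\infty$ and then $\epsilon\to0$.
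\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}
By \eqref{eq:wn},
\begin{equation}\label{eq:balance}
nf_0\,h_j^{2\sigma_j+p}=v_jV .
\end{equation}
If $n_\alpha\ge1$, then $h_j\wedge r_0\asymp h_j$. Integrating the tail bound of Lemma \ref{lem:lp} gives $\E\Delta_{j,h_j\wedge r_0}^2\lesssim h_j^{2\sigma_j}$, and (i) follows from $\Lambda_T=\Lambda_1-\omega\Lambda_2$.

We turn to (ii). Here $h_j\to0$ and $nh_j^p\to\infty$. By compactness and Lemma \ref{lem:gauss}, it is enough to work along a subsequence on which $w_n/|w_n|$ converges to some $w$, and to bound the risk by $(\G(w)+o(1))|w_n|^2$. We shall transform the data into an approximate observation from \eqref{eq:gauss}, and apply to it a nearly minimax estimator. Fix $\epsilon\in(0,1/4)$, $K\ge1$ and $t\le t_1$, and put $\chi=1+2\epsilon$. Implicit constants may now depend on $\epsilon$ and $K$. All the bounds are uniform in $P$ and $t$, and the construction is jointly measurable in $t$ and the data.

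\subsubsection{Reduction to a regression problem}
\textbf{Part 1}: cells and pilot estimators. Take $\overline r$ from \eqref{eq:outer}. Choose $\underline r\in(0,1)$, and then a finite partition $(A_l)$ of the shell $\{\underline r<\|u\|\le\overline r\}$ into sets of positive volumes $|A_l|$, such that for $j=1,2$ and all polynomials with $\deg\psi<\sigma_j$ and $|\psi|\le K$,
\begin{equation}\label{eq:cells}
\int_{\|u\|\le\underline r}\psi^2\le\frac{\epsilon^2}{K^4},\qquad \operatorname*{osc}_{A_l}\psi+\operatorname*{osc}_{A_l}\big(L\|\cdot\|^{\sigma_j}\big)\le\frac\epsilon2L\,\underline r^{\sigma_j}.
\end{equation}
The first $\lceil\epsilon n\rceil$ individuals form the pilot sample and the others form the main sample. From the pilot sample we compute $\widehat\Pi_j=\widehat\Pi_{j,h_j}$. Its rescaled error is the polynomial
\[
\psi_j(u)=h_j^{-\sigma_j}(\Pi_j-\widehat\Pi_j)(t,h_ju).
\]
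We have $|\psi_j|\le\Xi:=\max_{j}h_j^{-\sigma_j}\Delta_{j,h_j}$. By Lemma \ref{lem:lp} and \eqref{eq:balance}, $\E\Xi^4\le D_\epsilon$, where $D_\epsilon$ does not depend on $K$. With $\psi=(\psi_1,\psi_2)$,
\begin{equation}\label{eq:target}
\Lambda_T(t|0)=\widehat\Pi_1(t,0)-\omega\widehat\Pi_2(t,0)+w_n[\psi].
\end{equation}
Let $\widehat J_1(t,\cdot)$ collect the terms of degree exactly $\beta$ of $\omega\widehat\Pi_2(t,\cdot)$, and let $\widehat J_2=0$. If $\gamma\le\beta$, then $\widehat J_1=J_1=0$. If $\gamma>\beta$ and $\Xi\le K$, the coefficients of $\widehat J_1-J_1$ are at most $Kh_2^{\gamma-\beta}=o(1)$.

Next, let $S_j(s)=\P(Y\ge s\,|\,\|X\|\le\sqrt{h_j})$. Let $\widehat S_j$ be the maximum of $s_0$ and of the empirical version of $S_j$ in the pilot sample. With probability tending to one, this empirical version uses at least a constant times $nh_j^{p/2}$ individuals. By \eqref{eq:balance}, $\sqrt{v_j}\,(nh_j^{p/2})^{-1/2}\asymp h_j^{\sigma_j+p/4}$. The Dvoretzky--Kiefer--Wolfowitz inequality then shows that
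\begin{equation}\label{eq:S}
\sqrt{v_j}\,\|\widehat S_j-S_j\|_\infty\le h_j^{\sigma_j+p/8}
\end{equation}
with probability tending to one. Finally, let $I_{j,l}$ be the set of individuals in the main sample with $X_i/h_j\in A_l$, and let $n_{j,l}$ be its size. By Chebyshev's inequality, with probability tending to one,
\begin{equation}\label{eq:counts}
n_{j,l}\ge(1-2\epsilon)\,nf_0h_j^p\,|A_l|.
\end{equation}
Let $\mathcal F$ be generated by the pilot sample and all the covariates. Let $\mathcal E\in\mathcal F$ be the event that $\Xi\le K$ and that \eqref{eq:S} and \eqref{eq:counts} hold for all $j$ and $l$. Then $\P(\mathcal E^c\cap\{\Xi\le K\})\to0$.

\medskip\noindent
\textbf{Part 2}: pseudo-responses. We fix $j$ and drop it from the notation. For an individual of the main sample with $\|X_i\|\le\overline rh$, define
\[
\xi_i=\int_0^t\frac{\zeta_i\,dN_i(s)-R_i(s)\,\widehat\Pi(ds,X_i)}{\widehat S(s)}-\widehat J(t,X_i).
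\]
These variables are independent given $\mathcal F$. We claim that, uniformly on $\mathcal E$ and with $u_i=X_i/h$,
\begin{equation}\label{eq:xi}
|\xi_i|\lesssim\sqrt v,\qquad \E[\xi_i^2|\mathcal F]\le(1+o(1))\,vV,\qquad\big|h^{-\sigma}\E[\xi_i|\mathcal F]-\psi(u_i)\big|\le L\|u_i\|^\sigma+o(1).
\end{equation}
The first bound follows from \eqref{eq:mart} and Lemma \ref{lem:lp}. For the others, put $F_i(s)=\Lambda(s|X_i)-\widehat\Pi(s,X_i)$. On $\mathcal E$, we have $\|F_i\|_\infty\lesssim h^\sigma$ and $\mathrm{TV}(F_i)\lesssim\sqrt v$. Moreover,
\[
\xi_i=\int_0^t\frac{dM_i}{\widehat S}+\int_0^t\frac{R_i}{\widehat S}\,dF_i-\widehat J(t,X_i).
\]
The second term is $O(h^\sigma)$ by \eqref{eq:ibp}, and the third is $O(h^\sigma)$ by homogeneity. Since $S$ is a mixture of the functions $\overline H(\cdot|x)$ with $\|x\|\le\sqrt h$, assumption $(\mathcal H.2)$ shows that $\overline H(\cdot|X_i)-S$ has supremum and total variation $O(h^{\eta/2})$. In particular, $\widehat S/\overline H(\cdot|X_i)\to1$ uniformly. By \eqref{eq:mart}, the conditional second moment of the first term is at most
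\[
v\int_0^{t_1}\frac{g(s|X_i)}{\widehat S(s)^2}\,ds\le(1+o(1))\,v\left(\frac1{\overline H(t_1|X_i)}-1\right)\le(1+o(1))\,vV .
\]
This gives the second bound. For the third one, we write
\[
\E[\xi_i|\mathcal F]=F_i(t)-\widehat J(t,X_i)+\int_0^t\frac{\overline H(\cdot|X_i)-S}{\widehat S}\,dF_i+\int_0^t\frac{S-\widehat S}{\widehat S}\,dF_i .
\]
The first integral is $O(h^{\sigma+\eta/2})$ by \eqref{eq:ibp}. The second is $O(\|S-\widehat S\|_\infty\mathrm{TV}(F_i))=O(h^{\sigma+p/8})$ by \eqref{eq:S}. Lastly,
\[
F_i(t)-\widehat J(t,X_i)=h^\sigma\psi(u_i)+\big[\Lambda(t|X_i)-\Pi(t,X_i)-J(t,X_i)\big]+o(h^\sigma),
\]
and \eqref{eq:taylor2} completes the proof of \eqref{eq:xi}.

\subsubsection{Reduction to the Gaussian problem}
\textbf{Part 1}: Gaussian cell averages. We keep $j$ fixed and argue given $\mathcal F$, on $\mathcal E$. Set
\[
\overline\xi_l=\frac1{h^\sigma n_l}\sum_{i\in I_l}\xi_i,\qquad \widehat\tau_l=\frac1{h^{2\sigma}n_l^2}\sum_{i\in I_l}\xi_i^2,\qquad \widetilde\xi_l=\overline\xi_l+\Big(\frac{\chi^2}{|A_l|}-\widehat\tau_l\Big)_+^{1/2}G_l,
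\]
where the $G_l$ are auxiliary independent standard Gaussian variables. Let $\mu_l$ and $\tau_l$ be the conditional mean and variance of $\overline\xi_l$. By \eqref{eq:cells} and \eqref{eq:xi}, for large $n$,
\begin{equation}\label{eq:mu}
|\mu_l-\psi(u)|\le\chi L\|u\|^\sigma\qquad\text{for all }u\in A_l .
\end{equation}
By \eqref{eq:balance}, \eqref{eq:counts} and \eqref{eq:xi}, the summands $\xi_i/(h^\sigma n_l)$ are $O((nh^p)^{-1/2})$, and
\[
\tau_l\le\frac{1+o(1)}{(1-2\epsilon)|A_l|}.
\]
Since $\chi^2(1-2\epsilon)>1$, the difference $\chi^2/|A_l|-\tau_l$ stays above a positive constant. The variable $\widehat\tau_l$ has conditional mean $\tau_l+O(1/n_l)$ and conditional variance $O(1/(nh^p))$.

We deduce that the conditional law of $\widetilde\xi_l-\mu_l$ converges in total variation to $\mathcal N(0,\chi^2/|A_l|)$, uniformly. To see this, take any sequence of laws $P$, of times $t$ and of conditioning values in $\mathcal E$, and extract a subsequence along which $\tau_l\to\tau$. By Lindeberg's theorem, $(\overline\xi_l-\mu_l,\widehat\tau_l)$ converges in law to $(\mathcal N(0,\tau),\tau)$. Outside an event of vanishing probability, the variance of the added Gaussian term is bounded from below. On the complement of that event, the sub-density of $\widetilde\xi_l-\mu_l$ at a given point is the expectation of a bounded function of this pair, continuous on the support of the limit law. It therefore converges to the density of $\mathcal N(0,\tau)*\mathcal N(0,\chi^2/|A_l|-\tau)$, and Scheff\'e's lemma applies.

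With an auxiliary white noise $W$, define
\[
\widetilde U(du)=W(du)+\sum_l\Big(\frac{\widetilde\xi_l}{\chi}-\frac{W(A_l)}{|A_l|}\Big)\ind_{A_l}(u)\,du .
\]
The $\widetilde\xi_l$ are conditionally independent and their number is fixed. So the conditional law of $\widetilde U$ is within $o(1)$, in total variation, of that of a standard white noise with drift $\chi^{-1}\sum_l\mu_l\ind_{A_l}$. Let
\[
\theta=\chi^{-1}\Big(\psi\,\ind_{\{\|u\|\le\underline r\}}+\sum_l\mu_l\ind_{A_l}\Big).
\]
By \eqref{eq:outer} and \eqref{eq:mu}, $\theta$ belongs to $\Theta_\sigma(L)$, with Taylor polynomial $\psi/\chi$. The total variation distance between two shifted white noises is at most the $L^2$ distance between the drifts. By \eqref{eq:cells}, the conditional law of $\widetilde U$ is thus within $\epsilon/K^2+o(1)$ of that of a white noise with drift $\theta$.

\medskip\noindent
\textbf{Part 2}: the estimator. We restore the index $j$. If $w_j\ne0$, we construct $\widetilde U_j$ and $\theta_j$ as above, with separate auxiliary variables for each $j$. If $w_j=0$, we let $\widetilde U_j$ be an independent pure noise and $\theta_j=0$. When $w_1w_2\neq0$, we have $\gamma>\beta$ and $h_1^\beta\lesssim h_2^\gamma$, so that $h_1/h_2\to0$. For large $n$, it follows that $\overline rh_1<\underline rh_2$, and the two constructions use disjoint parts of the main sample. In all cases, $\widetilde U_1$ and $\widetilde U_2$ are therefore independent given $\mathcal F$. On $\mathcal E$, their joint conditional law is within $2\epsilon/K^2+o(1)$ of the law \eqref{eq:gauss} with parameter $\theta=(\theta_1,\theta_2)\in\Theta$, and
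\[
w_n[\psi]=|w_n|\,\big(\chi\,w[\theta]+o(1)\big),\qquad|w[\theta]|\le2K .
\]
Take an estimator of $w[\theta]$ in \eqref{eq:gauss} with maximal risk at most $\G(w)+\epsilon$, and let $\varphi$ be its truncation to $[-2K,2K]$. Truncation does not increase the error when $|w[\theta]|\le2K$, and the squared error is then at most $16K^2$. Define
\[
\widetilde\Lambda(t)=\widehat\Pi_1(t,0)-\omega\widehat\Pi_2(t,0)+\chi\,|w_n|\,\varphi(\widetilde U_1,\widetilde U_2).
\]
By \eqref{eq:target}, on $\mathcal E$,
\[
|w_n|^{-2}\,\E\big[(\widetilde\Lambda(t)-\Lambda_T(t|0))^2\,\big|\,\mathcal F\big]\le\chi^2\big(\G(w)+\epsilon+32\epsilon\big)+o(1).
\]
On the whole probability space, $|\widetilde\Lambda(t)-\Lambda_T(t|0)|\le|w_n|(2\Xi+3K)$. The contribution of $\mathcal E^c$ to the normalized risk is thus at most
\[
25\,\E[\Xi^2\ind_{\{\Xi>K\}}]+25K^2\,\P(\mathcal E^c\cap\{\Xi\le K\})\le25D_\epsilon/K^2+o(1).
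\]
Averaging over the auxiliary variables does not increase the risk. Letting $n\to\infty$, then $K\to\infty$ and finally $\epsilon\to0$ proves (ii).\hfill\qed

\subsection{Proof of Theorem \ref{th:lower}}\label{sec:lower}
By Lemma \ref{lem:rr}, we may suppose that $(Y_i,\widetilde\delta_i,X_i)_{i\le n}$ is observed. As before, we may suppose that $w_n/|w_n|\to w$. Fix $\epsilon\in(0,1)$. By Lemma \ref{lem:gauss}, there is a prior with weights $\nu_l$ on finitely many bounded, compactly supported $\theta^l\in\Theta$, whose Bayes risk in \eqref{eq:gauss} is at least $\G(w)-\epsilon$. We embed this prior in the survival model.

\medskip\noindent
\textbf{Part 1}: a family of survival laws. Choose $s'\in(s_0,1)$ and $\rho'\in(\rho,1)$ such that, with $V'=(1-s')/s'$,
\begin{equation}\label{eq:slack}
(1-\epsilon)^2\,\frac V{V'}\,\frac{1-\rho}{1-\rho'}\le1 .
\end{equation}
Let $S(t)=1-(1-s')\min(t/t_0,1)$, $\lambda_0=-S'/S$ and $k=1/(V'S)$. The function $\Phi(t)=\int_0^tk\lambda_0=(1/S(t)-1)/V'$ increases from $0$ to $1$ on $[0,t_0]$ and equals $1$ afterwards. Give $X$ a fixed density equal to $f_0$ on $\mathcal B$. For a uniformly small pair of functions $\phi=(\phi_T,\phi_C)$ supported in $\mathcal B$, let $P_\phi$ be the law with hazard rates
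\[
\lambda_T(t|x)=\lambda_0(t)\big(1-\rho'+k(t)\phi_T(x)\big),\qquad\lambda_C(t|x)=\lambda_0(t)\big(\rho'+k(t)\phi_C(x)\big)
\]
for $t\le t_1$, and with both rates equal to $1$ for $t>t_1$. For $t\le t_1$, the cumulative hazards depend on $x$ only through the additive terms $\Phi(t)\phi_T(x)$ and $\Phi(t)\phi_C(x)$. In particular,
\begin{equation}\label{eq:const}
\Lambda_T(t|0)=(1-\rho')\log(1/s')+\phi_T(0)\qquad\text{for }t\in[t_0,t_1].
\end{equation}
Put $\phi_Y=\phi_T+\phi_C$. On $[0,t_1]$, the density $g=\lambda_0S\,(1+k\phi_Y)e^{-\Phi\phi_Y}$ is a Lipschitz function of $\phi_Y(x)$. Hence $P_\phi\in\mathcal P_{\beta,\gamma}$ for large $n$, provided that
\begin{equation}\label{eq:member}
\sup|\phi|\to0,\qquad\phi_T\in\Theta_\beta(L),\qquad\phi_C\in\Theta_\gamma(L),\qquad\phi_Y\in\Theta_\eta(o(1)).
\end{equation}
To check these conditions, note that a bounded element of $\Theta_\sigma(L)$ belongs to $\Theta_{\sigma'}(L')$ for every $0<\sigma'<\sigma$ and some $L'$, as one sees by treating $\|u\|\le1$ and $\|u\|>1$ separately. For such a function $\theta$,
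\begin{equation}\label{eq:scale}
h^\sigma\theta(\cdot/h)\in\Theta_\sigma(L)\cap\Theta_{\sigma'}(L'h^{\sigma-\sigma'}).
\end{equation}

\medskip\noindent
\textbf{Part 2}: the information. On $[0,t_1]$, the events with released value $b\in\{0,1\}$ have hazard rate $\lambda_0(\pi_b+k\phi_{[b]})$, where
\[
\pi_0=q+(1-2q)\rho',\quad\pi_1=1-\pi_0,\qquad\phi_{[0]}=q\phi_Y+(1-2q)\phi_C,\quad\phi_{[1]}=\phi_Y-\phi_{[0]} .
\]
Both $\pi_b$ are at least $\min(\rho',1-\rho')$, whatever $\alpha$. The likelihood ratio of one released record, relative to $\phi=0$, is
\[
1+y_\phi=\Big(1+\frac{k(Y)\phi_{[\widetilde\delta]}(X)}{\pi_{\widetilde\delta}}\ind_{\{Y\le t_1\}}\Big)e^{-\Phi(Y)\phi_Y(X)} .
\]
Its linear part in $\phi$ is
\[
\dot y_\phi=\frac{k(Y)\phi_{[\widetilde\delta]}(X)}{\pi_{\widetilde\delta}}\ind_{\{Y\le t_1\}}-\Phi(Y)\phi_Y(X),
\]
and
\begin{equation}\label{eq:lin}
|y_\phi-\dot y_\phi|\lesssim\phi_{[0]}(X)^2+\phi_{[1]}(X)^2 .
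\end{equation}
Under $P_0$, the variable $\dot y_\phi$ is the sum over $b$ of the integrals on $[0,t_1]$ of $k\phi_{[b]}(X)/\pi_b$ against the two compensated counting processes. Since $\int_0^{t_1}k^2S\lambda_0=1/V'$, we get
\begin{equation}\label{eq:info}
n\,\E_0\dot y_\phi^2=\frac{nf_0}{V'}\int\mathcal I(x)\,dx,\qquad\mathcal I=\frac{\phi_{[0]}^2}{\pi_0}+\frac{\phi_{[1]}^2}{\pi_1}=\phi_Y^2+\frac{(\phi_C-\rho'\phi_Y)^2}{\kappa+\rho'(1-\rho')} .
\end{equation}
The last equality uses $\mathcal I=\phi_Y^2+(\phi_{[0]}-\pi_0\phi_Y)^2/(\pi_0\pi_1)$ and $\pi_0\pi_1=(1-2q)^2(\kappa+\rho'(1-\rho'))$.

To a bounded and compactly supported pair $\theta$, associate $\vartheta_j=(1-\epsilon)h_j^{\sigma_j}\theta_j(\cdot/h_j)$. Let $v_1'$ be given by \eqref{eq:v1} with $\rho'$ in place of $\rho$. Then $v_1'\ge v_1-(\rho'-\rho)\ge v_1(1-\rho')/(1-\rho)$. We define $\phi$ as a linear function of $\theta$, according to three cases.
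\begin{itemize}
\item If $\gamma\le\beta$, let $\phi_T=\vartheta_1$ and $\phi_C=-\kappa\vartheta_1/(1-\rho'+\kappa)$. Substitution in \eqref{eq:info} gives $\mathcal I=\vartheta_1^2/v_1'$.
\item If $\gamma>\beta$ and $w_2=0$, let $\phi_T=\vartheta_1$ and $\phi_C=0$. Then $\mathcal I=\vartheta_1^2(\kappa+\rho')/(\kappa+\rho'(1-\rho'))=\vartheta_1^2/v_1'$.
\item If $\gamma>\beta$ and $w_2\ne0$, let $\phi_T=\vartheta_1-\vartheta_2$ and $\phi_C=\vartheta_2$. Here $h_2^\gamma\gtrsim h_1^\beta$, which forces $\kappa\to\infty$ and $\omega\to1$. Using $v_1\le1$ and $2|\vartheta_1\vartheta_2|/\kappa\le\kappa^{-1/2}(\vartheta_1^2+\vartheta_2^2/\kappa)$, we find
\[
\mathcal I\le\vartheta_1^2+\frac{(\vartheta_2-\rho'\vartheta_1)^2}\kappa\le(1+o(1))\Big(\frac{\vartheta_1^2}{v_1}+\frac{\vartheta_2^2}{v_2}\Big).
\]
\end{itemize}
In each case, \eqref{eq:balance} and \eqref{eq:slack} give
\begin{equation}\label{eq:dom}
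\limsup_n\ n\,\E_0\dot y_\phi^2\le\int\theta_1^2+\int\theta_2^2,\qquad\frac{\phi_T(0)}{(1-\epsilon)|w_n|}\longrightarrow w[\theta].
\end{equation}
If moreover $\theta\in\Theta$, then \eqref{eq:member} follows from \eqref{eq:scale}. In the third case, for instance, $\vartheta_1\in\Theta_\beta((1-\epsilon)L)$ and $\vartheta_2\in\Theta_\beta(o(1))$.

\medskip\noindent
\textbf{Part 3}: passage to the limit. Write $\phi^l$, $y_l$ and $\dot y_l$ for the objects associated with $\theta^l$. Along a further subsequence, $n\E_0[\dot y_l\dot y_{l'}]$ converges to some $\Gamma_{ll'}$. Applying \eqref{eq:dom} to linear combinations of the $\theta^l$ shows that $\Gamma\preceq\Gamma^*$, where $\Gamma^*$ is the Gram matrix of the $\theta^l$ in $L^2\times L^2$. The variables $y_l$ are centred under $P_0$ and tend to zero uniformly. By \eqref{eq:lin} and \eqref{eq:info},
\[
n\,\E_0(y_l-\dot y_l)^2\lesssim\sup|\phi^l|^2\ n\,\E_0\dot y_l^2\longrightarrow0 .
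\]
Hence the likelihood ratios $\mathcal L_{n,l}=\prod_i(1+y_{l,i})$ of the sample satisfy
\[
\log\mathcal L_{n,l}=\sum_{i=1}^ny_{l,i}-\frac12\Gamma_{ll}+o_{P_0}(1),
\]
and the vector of sums converges in law to $\mathcal N(0,\Gamma)$ by Lindeberg's theorem. So $(\mathcal L_{n,l})_l$ converges in law to the likelihood ratios of a finite-dimensional experiment $\mathcal N(m_l,I)$, in which the means $m_l$ have Gram matrix $\Gamma$.

Let $z_{n,l}=\phi^l_T(0)/((1-\epsilon)|w_n|)$. By \eqref{eq:const}, replacing an estimator by its average over $[t_0,t_1]$ does not increase its loss under any $P_{\phi^l}$. Bounding the maximal risk from below by the Bayes risk, we obtain
\[
\frac{\M_n(\alpha_n)}{(t_1-t_0)(1-\epsilon)^2|w_n|^2}\ge\E_0\Big[\min_{z\in\R}\sum_l\nu_l\,\mathcal L_{n,l}\,(z-z_{n,l})^2\Big].
\]
The minimum is a non-negative continuous function of $(\mathcal L_{n,l},z_{n,l})_l$. The lower limit of the right-hand side is therefore at least the Bayes risk for estimating $w[\theta^l]$ in the experiment $\mathcal N(m_l,I)$. Because $\Gamma\preceq\Gamma^*$, the map $\theta^l\mapsto m_l$ extends to a linear contraction on the span of the $\theta^l$. This experiment can thus be simulated from \eqref{eq:gauss}: project $U$ on that span, apply the contraction and add independent Gaussian noise. Its Bayes risk is consequently at least $\G(w)-\epsilon$.

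The argument applies to every subsequence, and $\epsilon$ is arbitrary. Since $\G(w_n)/|w_n|^2\to\G(w)$, the theorem follows.\hfill\qed

\subsection{Proof of Theorem \ref{th:adapt}}
\textbf{Part 1}: for (i), we use Lepski's method \cite{Lep90}. The quantities $\omega$, $\zeta_{j,i}$ and $v_j$ depend on $(\beta,\gamma)$ only through $\ind_{\{\gamma>\beta\}}$. Fix $j$ and put $m=n/v_j\ge3$. Consider the estimators $F_h=\widehat\Pi_{j,h}(\cdot,0)$ of degree $\ell$, for $h$ in the grid $\{r_02^{-i}:0\le i\le\lceil\log_2m\rceil\}$. With $D$ from Lemma \ref{lem:lp}, let $z(h)=3D\sqrt{\log m/(mh^p)}$ and
\[
\widehat h=\max\big\{h:\ \|F_h-F_{h'}\|_\infty\le2z(h')\text{ for all }h'\le h\big\}.
\]
Let $h^*$ be the largest grid point with $h^{2\sigma_j+p}\le(\log m)/m$. We apply Lemma \ref{lem:lp} with $y=2\log m$ and a union bound. With probability $1-O(1/m)$, we have $\|F_h-\Lambda_j(\cdot|0)\|_\infty\le z(h)$ for all $h\le h^*$. On this event, $\widehat h\ge h^*$ and $\|F_{\widehat h}-\Lambda_j(\cdot|0)\|_\infty\le3z(h^*)$. After truncation to $[0,\log(1/s_0)]$, the estimator $F_{\widehat h}$ has squared uniform risk
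\[
O\big(z(h^*)^2+1/m\big)=O\Big(\big(m^{-1}\log m\big)^{\frac{2\sigma_j}{2\sigma_j+p}}\Big).
\]
We conclude with $\Lambda_T=\Lambda_1-\omega\Lambda_2$ and \eqref{eq:v1}.

\medskip\noindent
\textbf{Part 2}: for (ii), Lemma \ref{lem:rr} again reduces the problem to randomized response. We use the laws $P_\phi$ of Section \ref{sec:lower}, with any fixed $s'$ and $\rho'$. Let $h=n_\alpha^{-1/(2\beta+p)}$ and $\vartheta=Lh^\beta\ind_{\{\|x\|\le h\}}$. By \eqref{eq:member} and \eqref{eq:scale}, for large $n_\alpha$,
\[
P_{(\vartheta,0)}\in\mathcal P_{\beta,\gamma},\qquad P_{(0,\vartheta)}\in\mathcal P_{\gamma,\beta}.
\]
The public pair $(Y,X)$ has the same distribution under these two laws. Given $(Y,X)$, the two probabilities of $\{\widetilde\delta=1\}$ stay away from $0$ and $1$, and they differ by $O((1-2q)\vartheta(X))$. Since $(1-2q)^2=1/(1+4\kappa)$, the Kullback--Leibler divergence $\mathrm{KL}$ between the two samples is $O(n_\alpha h^{2\beta+p})=O(1)$. Every test between them has maximal error probability at least $e^{-\mathrm{KL}}/4$; see \cite[Theorem 2.2]{Tsy09}. By \eqref{eq:const}, the two targets differ by $Lh^\beta$ on all of $[t_0,t_1]$. The maximal risk is thus at least $(t_1-t_0)L^2h^{2\beta}e^{-\mathrm{KL}}/16$.\hfill\qed

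\end{document}
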